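\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Initialization Radius for Learning Orthonormal Deep Linear Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Riemannian gradient descent is known to train an orthonormal linear network with $N$ layers if it starts within distance of order $N^{-3/2}K^{-1/2}$ of the teacher, where $K$ is the condition number of the loss. In this letter, we determine how far this radius can be enlarged. For well-conditioned targets and large $K$, a convergence theorem and a counterexample show that the optimal radius has three regimes. It is $K^{-1/2}$ up to depth $K^{1/2}$, then $N^{-1}$ up to depth $K^{3/4}$, and $N^{-1/2}K^{-3/8}$ beyond. Measured by the initial output error, it falls from $K^{-1/2}$ to $K^{-3/4}$ and then stops depending on the depth. The bounds match up to constants for shallow and for deep networks, and up to a factor $\sqrt{\log K}$ in between. A ball of radius of order $K^{-1/2}$ in the output space is free of spurious stationary points at every depth, so the shrinkage is caused by the training dynamics.
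\end{abstract}

\section{Introduction}

Orthonormal weight matrices preserve the norm of the signals that pass through them. They are therefore used both to initialize deep networks \cite{saxe} and to constrain them during training \cite{cisse}.

The effect of depth on training is best understood for linear networks. Without constraints, gradient descent converges linearly from a suitable initialization \cite{arora}, but it can need exponential time from a random one \cite{shamir}. When all layers are square and orthogonal, depth only rescales the learning rate \cite{ablin}. Qin, Tan and Zhu \cite{qtz} studied orthonormal deep linear neural networks (ODLNNs) with one unconstrained layer. For losses that satisfy the restricted correlated gradient (RCG) condition \cite{han}, they proved that Riemannian gradient descent (RGD) converges from a ball whose radius decreases polynomially with the depth. Similar guarantees hold for tensor factorizations \cite{tt,scalable}.

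These conditions are only sufficient. They leave open whether a deeper network really needs a better initialization, and if so, by how much.

\paragraph*{Our contribution}
We answer this question in terms of the depth $N$ and the condition number $K$ of the loss. Theorem~\ref{thm:upper} enlarges the radius of \cite{qtz}. Theorem~\ref{thm:lower} shows, for every learning rate allowed in \cite{qtz}, that the new radius is essentially the largest possible. The table lists the orders of the radii for a target of unit norm and bounded condition number, with $K$ above a universal constant. The column ``in between'' is determined up to a factor $\sqrt{\log K}$, and its two neighbors up to constants.

\begin{center}
\begin{tabular}{l|c|ccc}
 & guaranteed in \cite{qtz} & $N\le\sqrt{K/\log K}$ & in between & $N\ge K^{3/4}\\ \hline
distance of the weights & $N^{-3/2}K^{-1/2}$ & $K^{-1/2}$ & $N^{-1}$ & $N^{-1/2}K^{-3/8}$\\
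error of the output & $N^{-2}K^{-1/2}$ & $K^{-1/2}$ & $N^{-1}$ & $K^{-3/4}$
\end{tabular}
\end{center}

Informally, the exponent $3/4$ arises as follows. An output error $\rho$ can carry a loss of $K\rho^2$. The orthonormal layers jointly move about $N$ times faster than the free layer, and they can spend this loss on rotating \emph{away} from the teacher by an angle $\theta\approx\sqrt K\rho$. The curvature of the constraint then lets the free layer drift by $\theta^2\approx K\rho^2$. A drift of $K^{-1/2}$ is what it takes to be trapped.

{\bf Notation}: We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, and $\sigma_{\min}(A)$ for the smallest nonzero singular value. A matrix is orthonormal if $A^\top A=I$. Empty products are identity matrices, and $x_+=\max\{x,0\}$. The relation $x\asymp y$ means that $x/y$ lies between two positive universal constants.

\section{Riemannian Gradient Descent for Orthonormal Deep Linear Neural Networks}

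\paragraph*{Problem statement}
Let $N\ge2$ and ${\rm W}=(W_1,\dots,W_N)$ with $W_i\in\R^{d_i\times d_{i-1}}$. As in \cite{qtz}, the network output is $Y=W_N\cdots W_1X$, and the training problem is
\[
\min_{\rm W}\ g({\rm W})=L(W_N\cdots W_1X)\quad\text{s.t.}\quad W_i^\top W_i=I,\quad i=2,\dots,N .
\]

\begin{definition}[Data model]
The input satisfies $XX^\top=I$. The target is $Y^\star=M^\star X$, where $M^\star=W_N^\star\cdots W_1^\star$ is the product of a feasible teacher ${\rm W}^\star$ and has rank $r\ge1$. For some $2\le b\le N$, the widths are
\begin{equation}\label{eq:widths}
d_1=\dots=d_{b-1}=r,\qquad d_b=\dots=d_N\ge r .
\end{equation}
We write $\kappa=\|Y^\star\|/\sigma_{\min}(Y^\star)$.
\end{definition}

The reason for \eqref{eq:widths} is given in Section~\ref{sec:upper}.

\begin{definition}[RCG condition \cite{han,qtz}]
A differentiable loss with minimum $L(Y^\star)=0$ satisfies $\mathrm{RCG}(\alpha,\beta)$, where $\alpha,\beta>0$, if for all $Y_1,Y_2$,
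\[
\ip{\nabla L(Y_1)-\nabla L(Y_2)}{Y_1-Y_2}\ge\alpha\|Y_1-Y_2\|_F^2+\beta\|\nabla L(Y_1)-\nabla L(Y_2)\|_F^2 .
\]
Its condition number is $K=1/(\alpha\beta)\ge4$.
\end{definition}

We impose the condition everywhere, whereas \cite{qtz} imposes it on a ball. An RCG loss is $\alpha$-strongly convex and $1/\beta$-smooth. Conversely, an $m$-strongly convex and $\Lambda$-smooth loss satisfies $\mathrm{RCG}(m/2,1/(2\Lambda))$, as one sees by averaging the strong monotonicity and cocoercivity inequalities.

\paragraph*{Stiefel manifold}
The tangent projection at an orthonormal matrix $C$ is $\mathcal P_C(B)=B-\frac12C(B^\top C+C^\top B)$. The polar factor $\mathrm{Retr}(B)=B(B^\top B)^{-1/2}$ is the orthonormal matrix nearest to $B$. Hence, if $\|B-C\|_F<1$, then
\begin{equation}\label{eq:polar}
\mathrm{Retr}(B)\text{ has the range of }B,\qquad \|\mathrm{Retr}(B)-C\|_F\le2\|B-C\|_F .
\end{equation}
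If $\Xi$ is tangent at $C$ and $C'$ is orthonormal, then
\begin{equation}\label{eq:retr}
\|\mathrm{Retr}(C+\Xi)-C'\|_F\le\|C+\Xi-C'\|_F,\qquad
\|\mathrm{Retr}(C+\Xi)-C-\Xi\|_F\le\tfrac12\|\Xi\|_F^2 .
\end{equation}
The first inequality is \cite[Lemma 1]{li}. The second holds because the singular values of $C+\Xi$ are $(1+\sigma_k^2(\Xi))^{1/2}$.

\paragraph*{Riemannian gradient descent (RGD)}
Put $G_1=\nabla_{W_1}g$ and $G_i=\mathcal P_{W_i}(\nabla_{W_i}g)$ for $i\ge2$. One iteration is
\[
W_1^+=W_1-\mu\|Y^\star\|^2G_1,\qquad W_i^+=\mathrm{Retr}(W_i-\mu G_i),\quad i\ge2 .
\]
The ratio $\|Y^\star\|^2$ of the two learning rates is the one prescribed in \cite[Theorem 1]{qtz}. We call $\mu$ \emph{admissible} if $0<\mu\le\beta/(3N\|Y^\star\|^2)$. This includes the whole range $\mu\le2\beta/((9N-5)\|Y^\star\|^2)$ of that theorem.

\section{Convergence Analysis}\label{sec:upper}

\paragraph*{Distance measure}
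Call a feasible $\widetilde{\rm W}$ \emph{exact} if its product is $M^\star$, and define
\[
\dist^2({\rm W},{\rm W}^\star)=\min_{\widetilde{\rm W}\text{ exact}}\ \|W_1-\widetilde W_1\|_F^2+\|Y^\star\|^2\sum_{i=2}^N\|W_i-\widetilde W_i\|_F^2 .
\]
This is the distance of \cite{qtz}. Indeed, by \eqref{eq:widths} the range of $\widetilde W_N\cdots\widetilde W_{i+1}$ is either the range of $M^\star$ or the whole space. The exact points are therefore precisely the rotated teachers $(R_i^\top W_i^\star R_{i-1})_i$ with orthogonal $R_i$ and $R_0=I$, $R_N=I$.

Little is lost by assuming \eqref{eq:widths}. If $r<d_i<d_N$ for some $i\ge1$, the range above can be moved without changing the product. There are then global minimizers arbitrarily close to the teacher that are not rotated teachers, so the distance of \cite{qtz} cannot contract. If $d_1=d_N$, every stationary point is a global minimizer.

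The function $f(M)=L(MX)$ also satisfies $\mathrm{RCG}(\alpha,\beta)$. In the lemmas and proofs of this section we divide $W_1$ and $M^\star$ by $\|Y^\star\|$, divide the loss by $\alpha\|Y^\star\|^2$, and multiply $\mu$ by $\alpha\|Y^\star\|^2$. This preserves the iteration and gives
\[
\|M^\star\|=1,\qquad\sigma_{\min}(M^\star)=1/\kappa,\qquad\alpha=1,\qquad\beta=1/K,\qquad\mu\le1/(3NK).
\]
For a feasible ${\rm W}$, write
\[
A_i=W_N\cdots W_{i+1},\quad B_i=W_{i-1}\cdots W_1,\quad Q=A_1,\quad M=QW_1,\quad E=M-M^\star,\quad e=\|E\|_F=\|Y-Y^\star\|_F .
\]
Starred factors now refer to a nearest exact point. Set
\[
\Delta_i=W_i-W_i^\star,\qquad V=\sum_{i=1}^N\|\Delta_i\|_F^2=\dist^2({\rm W},{\rm W}^\star),\qquad S=\sum_{i=1}^N\|\Delta_i\|_F .
\]
The first lemma shows that $S$ is comparable to the output error, with constants that do not depend on the depth.

\begin{lemma}\label{lem:dist}
We have $e\le S\le\sqrt{NV}$. If $e\le1/(50\kappa^2)$, then $\sqrt V\le4\kappa e$ and $S\le124\kappa^2e$.
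\end{lemma}

\begin{proof}
The first claim follows from the telescoping identity $E=\sum_iA_i\Delta_iB_i^\star$ and the Cauchy--Schwarz inequality.

Let $U$ be an orthonormal basis of the range of $M^\star$. Since $(I-QQ^\top)M^\star=-(I-QQ^\top)E$,
\begin{equation}\label{eq:angle}
\|Q-UU^\top Q\|_F=\|(I-QQ^\top)U\|_F\le\kappa e .
\end{equation}
By \eqref{eq:polar}, $\widetilde Q=\mathrm{Retr}(UU^\top Q)$ has the range of $U$ and lies within $2\kappa e$ of $Q$. The matrix $\widetilde W_1=\widetilde Q^\top M^\star$ lies within $e+2\kappa e$ of $W_1=Q^\top M$. All orthonormal layers other than $W_b$ are square, so we can turn $Q$ into $\widetilde Q$ by changing only $W_b$, by the amount $\|Q-\widetilde Q\|_F$. Thus $V\le13\kappa^2e^2$. From $(Q-Q^\star)W_1^\star=E-Q\Delta_1$ we also get
\[
u:=\|Q-Q^\star\|_F\le5\kappa^2e\le1/10 .
\]

To bound $S$, we spread a correction over many layers. Consider $k$ consecutive orthonormal layers with product $T$, all square except possibly the one nearest the input. We claim that every orthonormal $\widetilde T$ with $\|T-\widetilde T\|_F\le1/2$ is a product of orthonormal layers $\widetilde W_l$ with
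\begin{equation}\label{eq:spread}
\sum_l\|W_l-\widetilde W_l\|_F^2\le16\|T-\widetilde T\|_F^2/k .
\end{equation}
Complete $T$ to an orthogonal matrix $[T,T_\perp]$. By \eqref{eq:polar}, the matrix $\mathrm{Retr}((I-\widetilde T\widetilde T^\top)T_\perp)$ completes $\widetilde T$ and lies within $2\|T-\widetilde T\|_F$ of $T_\perp$. So some orthogonal $O$ satisfies $OT=\widetilde T$ and $\|O-I\|_F\le\sqrt5\|T-\widetilde T\|_F<2$. Its principal $k$th root satisfies $\|O^{1/k}-I\|_F\le\frac{\pi}{2k}\|O-I\|_F$. Let $C_l$ be the product of the layers of the block that follow $W_l$, which is an orthogonal matrix. Then the layers $\widetilde W_l=C_l^\top O^{1/k}C_lW_l$ have product $OT$ and satisfy \eqref{eq:spread}.

Now write $Q=TJ$ with $T=W_N\cdots W_b$ and $J=W_{b-1}\cdots W_2$. Form an exact point from $W_1^\star$, the layers $W_2,\dots,W_{b-1}$, and the layers given by \eqref{eq:spread} for $\widetilde T=Q^\star J^\top$. Minimality of ${\rm W}^\star$ gives $\sum_{i\ge2}\|\Delta_i\|_F^2\le16u^2/(N-b+1)$. Hence
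\[
\|T-T^\star\|_F\le\sum_{i\ge b}\|\Delta_i\|_F\le4u,\qquad
\|J-J^\star\|_F=\|T^\top Q-T^{\star\top}Q^\star\|_F\le5u\le1/2 .
\]
If $b>2$, replace the layers $2,\dots,b-1$ of ${\rm W}^\star$ by those given by \eqref{eq:spread} for the pair $J,J^\star$. Minimality now gives $\sum_{2\le i<b}\|\Delta_i\|_F\le20u$. Therefore $S\le4\kappa e+24u\le124\kappa^2e$.
\end{proof}

\paragraph*{Main results}
Write $f=f(M)$, $G=\nabla f(M)$, $P=\ip GE$ and $\Gamma=\sum_i\|G_i\|_F^2$. A superscript $+$ marks the next iterate. We have $\nabla_{W_i}g=A_i^\top GB_i^\top$, and the RCG condition gives
\begin{equation}\label{eq:basic}
P\ge e^2+\|G\|_F^2/K,\qquad P\ge f,\qquad e^2/2\le f\le Ke^2/2,\qquad\|G\|_F\le Ke .
\end{equation}

\begin{lemma}[Descent]\label{lem:descent}
If $e\le1/10$, then $f^+\le f-\mu\Gamma/2$.
\end{lemma}

\begin{proof}
Here $\|B_i\|\le1.1$. Let $\nu=\mu\sum_i\|G_i\|_F$, so that $\nu^2\le\mu^2N\Gamma$. We have $M^+-M=\sum_iA_i^+(W_i^+-W_i)B_i$, and \eqref{eq:retr} gives $\|A_i^+-A_i\|\le\mu\sum_{j>i}\|G_j\|_F$. Using \eqref{eq:retr} again,
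\[
\|M^+-M\|_F\le1.1\nu,\qquad\Big\|M^+-M+\mu\sum_iA_iG_iB_i\Big\|_F\le0.55\nu^2 .
\]
Since $\sum_i\ip G{A_iG_iB_i}=\Gamma$, smoothness yields
\[
f^+\le f-\mu\Gamma+(0.55\|G\|_F+0.605K)\nu^2\le f-\mu\Gamma+0.66K\mu^2N\Gamma\le f-\mu\Gamma/2 .\qedhere
\]
\end{proof}

The regularity condition of \cite{qtz} makes $V$ decrease at every step. We start from the same expansion of $V^+$, but we let $V$ grow and charge its growth to the decrease of the loss. Define the region
\[
\mathcal R=\{{\rm W}:\ e\le1/(50\kappa^2),\ \ V\le1/(4\kappa^2K)\}.
\]

\begin{lemma}[Drift of the distance]\label{lem:drift}
If ${\rm W}\in\mathcal R$ and $f>0$, then
\begin{align}
f^+&\le\big(1-\mu/(16\kappa^2)\big)f,\label{eq:pl}\\
V^+&\le V+8\kappa^2(f-f^+)\,S^4/f,\label{eq:drift}\\
V^+&\le V\quad\text{whenever } f\ge4KS^4.\label{eq:mono}
\end{align}
\end{lemma}

\begin{proof}
Since $\|\Delta_1\|_F\le1/(2\kappa)$, the matrix $W_1$ has rank $r$ and $\sigma_{\min}(W_1)\ge1/(2\kappa)$. Let $\Pi$ project onto its row space. For a matrix $Z$, put $Z_\perp=(I-QQ^\top)Z(I-\Pi)$ and $Z_\parallel=Z-Z_\perp$. We have $G_1=Q^\top G$, and by \eqref{eq:widths},
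\[
\|G_b\|_F\ge\|(I-W_bW_b^\top)G_b\|_F=\|(I-QQ^\top)GW_1^\top\|_F .
\]
Therefore
\begin{equation}\label{eq:tan}
\|G_\parallel\|_F^2=\|Q^\top G\|_F^2+\|(I-QQ^\top)G\Pi\|_F^2\le4\kappa^2\Gamma .
\end{equation}
Next, $E_\perp=(I-QQ^\top)Q^\star\Delta_1(I-\Pi)$, so \eqref{eq:angle} gives $\|E_\perp\|_F\le\kappa e\sqrt V\le e/(2\sqrt K)$. Since $P\ge2e\|G\|_F/\sqrt K$ by \eqref{eq:basic},
\begin{equation}\label{eq:corr}
\ip{G_\parallel}E=P-\ip G{E_\perp}\ge3P/4 .
\end{equation}
Combining \eqref{eq:tan}, \eqref{eq:corr} and $e\le\sqrt P$ gives $f\le P\le8\kappa^2\Gamma$. With Lemma~\ref{lem:descent}, this proves \eqref{eq:pl}.

For $i\ge2$ we have $\mathcal P_{W_i}(\Delta_i)=\Delta_i-\frac12W_i\Delta_i^\top\Delta_i$. Let
\[
Z=Q\Delta_1+\sum_{i\ge2}A_i\mathcal P_{W_i}(\Delta_i)B_i .
\]
Then $Z_\perp=0$ and $\sum_i\ip{G_i}{\Delta_i}=\ip GZ=\ip{G_\parallel}Z$. Since $\|B_i-B_i^\star\|_F\le\sum_{j<i}\|\Delta_j\|_F$,
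\[
\|Z-E\|_F=\Big\|\sum_{i\ge2}A_i\big(\Delta_i(B_i-B_i^\star)-\tfrac12W_i\Delta_i^\top\Delta_iB_i\big)\Big\|_F\le S^2 .
\]
Moreover, $\mu\Gamma\le1.21\mu N\|G\|_F^2\le P/2$. Thus \eqref{eq:retr} and \eqref{eq:corr} give
\[
V^+\le V-2\mu\ip{G_\parallel}Z+\mu^2\Gamma\le V+\mu\big(2\|G_\parallel\|_FS^2-P\big).
\]
The bracket is at most $\|G_\parallel\|_F^2S^4/P$. Together with \eqref{eq:tan}, Lemma~\ref{lem:descent} and $P\ge f$, this proves \eqref{eq:drift}. The bracket is also at most $2\sqrt{KP}S^2-P$, which proves \eqref{eq:mono}.
\end{proof}

We state the resulting guarantee in the original units.

\begin{theorem}\label{thm:upper}
There is a universal constant $c>0$ with the following property. Let $L$ satisfy $\mathrm{RCG}(\alpha,\beta)$, let $\mu$ be admissible, and assume one of the two conditions
\begin{align}
\dist^2({\rm W}^{(0)},{\rm W}^\star)&\le\frac{c\,\kappa^{-6}\|Y^\star\|^2}{K+\min\{N^2\log K,\ NK^{3/4}\}},\label{eq:initW}\\
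\|Y^{(0)}-Y^\star\|_F^2&\le\frac{c\,\kappa^{-6}\|Y^\star\|^2}{K+\min\{N^2\log K,\ K^{3/2}\}}.\label{eq:initY}
\end{align}
Then $L(Y^{(t+1)})\le\big(1-\alpha\mu\sigma_{\min}^2(Y^\star)/16\big)L(Y^{(t)})$ for all $t\ge0$. In particular, the output error and the distance converge to zero linearly.
\end{theorem}

\begin{proof}
Points with $f=0$ are fixed. By \eqref{eq:pl} and Lemma~\ref{lem:dist}, it suffices to show that the iterates stay in $\mathcal R$. Put $\omega=2^{15}\kappa^4$. On $\mathcal R$, Lemma~\ref{lem:dist} and \eqref{eq:basic} give
\[
S^2\le\min\{NV,\ \omega f\}.
\]
We distinguish cases by the term that attains the minimum in the hypothesis, and take $c$ small enough in each.

\emph{The term $K^{3/2}$.} Suppose that at some time $t_0$,
\begin{equation}\label{eq:small}
V_{t_0}\le\frac1{8\kappa^2K},\qquad f_{t_0}\le\frac1{8\kappa^2\omega\sqrt K}.
\end{equation}
This point lies in $\mathcal R$. If the iterates $t_0,\dots,t$ lie in $\mathcal R$, then summing \eqref{eq:drift} with $S^4/f\le\omega^2f_{t_0}$ gives
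\[
V_{t+1}\le V_{t_0}+8\kappa^2\omega^2f_{t_0}^2\le1/(4\kappa^2K).
\]
Also $e_{t+1}^2\le2f_{t_0}\le(50\kappa^2)^{-2}$. By induction, all later iterates lie in $\mathcal R$. If $e_0^2\le c\kappa^{-6}K^{-3/2}$, then \eqref{eq:small} holds at $t_0=0$, because $V_0\le16\kappa^2e_0^2$ and $f_0\le Ke_0^2/2$.

\emph{The term $NK^{3/4}$.} Here $V_0\le c\kappa^{-6}/K$ and $NV_0\le c\kappa^{-6}K^{-3/4}$. Since $e^2\le NV$, every point with $V\le V_0$ lies in $\mathcal R$. By \eqref{eq:mono}, the bound $V\le V_0$ is preserved by every step taken while $f\ge4KN^2V_0^2$. At the first time $t_0$ at which this fails, we have $V_{t_0}\le V_0$ and $f_{t_0}\le4c^2\kappa^{-12}K^{-1/2}$. So \eqref{eq:small} holds.

\emph{The term $N^2\log K$.} Under either hypothesis, $V_0\le v:=16c\kappa^{-4}/(K+N^2\log K)$. Put $a=2Nv$. Every point with $V\le2v$ lies in $\mathcal R$ and satisfies $f\le Ka$ and $S^4/f\le\psi(f)$, where $\psi(x)=\min\{a^2/x,\ a\omega\}$. Suppose that $V_0,\dots,V_t\le2v$. Since $\psi$ and the sequence of losses are nonincreasing, \eqref{eq:drift} gives
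\[
V_{t+1}-V_0\le8\kappa^2\int_0^{Ka}\psi(x)\,dx=8\kappa^2a^2\big(1+\log(K\omega)\big)\le512c\,\frac{1+\log(K\omega)}{\kappa^2\log K}\,v\le v .
\]
Hence $V_t\le2v$ for all $t$.
\end{proof}

\section{A Matching Counterexample}

\paragraph*{The network}
Let $q_\theta=(\cos\theta,\sin\theta)^\top$ and $p_\theta=(-\sin\theta,\cos\theta)^\top$. Take $X=I_2$, $d_1=1$ and $d_2=\dots=d_N=2$, with the teacher
\begin{equation}\label{eq:teacher}
W_1^\star=(1,1),\qquad W_2^\star=q_0,\qquad W_3^\star=\dots=W_N^\star=I .
\end{equation}
Thus $Y=M$, $L=f$, $\kappa=1$ and $\|Y^\star\|^2=2$. We do not rescale in this section.

Write $W_1=w^\top$ and $W_2=q_{\theta_2}$, and let $W_i$ be the rotation by $\theta_i$ for $i\ge3$. Then $M=q_\theta w^\top$ with $\theta=\sum_i\theta_i$. Put $\tau=-p_\theta^\top Gw=-\partial g/\partial\theta$. The polar retraction increases $\theta_2$ by $\arctan(\mu\tau)$. It increases each other angle by $\arctan(\mu\tau/2)$, because $\|\partial W_i/\partial\theta_i\|_F^2=2$. So RGD is exactly
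\begin{equation}\label{eq:reduced}
w^+=w-2\mu G^\top q_\theta,\qquad\theta^+=\theta+\phi(\mu\tau),\qquad\phi(x)=\arctan x+(N-2)\arctan(x/2).
\end{equation}
Note that $\phi'\ge N/4$ on $[0,1]$. As in \cite{ablin}, depth speeds up the rotation.

\paragraph*{The trajectory}
We first prescribe the trajectory and then find a convex loss that produces it. Fix $\eta=1/200$ and $m=2^{-11}$. Until Theorem~\ref{thm:lower}, assume that $N\ge3\sqrt K$, and define $\epsilon,\delta>0$ by
\[
K=\frac{4}{m\eta^6\epsilon^4},\qquad\delta^2=\max\Big\{\epsilon^3,\ \frac1{\eta^2N}\Big\}.
\]
Let $K$ be so large that $\epsilon\le\eta^2$. Since $N\ge3\sqrt K\ge\eta^{-4}\epsilon^{-2}$, we have $\delta\le\eta\epsilon$. Multiplying the loss by a constant and dividing $\mu$ by it, we may assume that $\alpha=m/2$ and $\beta=\eta^6\epsilon^4/2$. Fix an admissible $\mu$. In particular, $\mu\le\epsilon^4/2$.

For $\theta\ge0$, define
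\[
\lambda_\theta=\frac{\epsilon^2}{(\theta+\delta)^2},\qquad
\rho_\theta=1+\delta^2-\eta\Big(\delta\theta+\frac{\theta^3}\epsilon\Big),\qquad
s_\theta=-\rho_\theta'=\eta\Big(\delta+\frac{3\theta^2}\epsilon\Big).
\]
Let $j_\theta>0$ solve $\rho_{\theta+j_\theta}=\rho_\theta-2\mu\lambda_\theta$. Since $s\ge\eta\delta$ and $\epsilon^6\le\delta^4$,
\[
j_\theta\le\frac{2\mu\lambda_\theta}{\eta\delta}\le\frac\delta\eta\le\epsilon .
\]
The functions $s$ and $s'$ are increasing, $s'/s\le2/\delta$, and $0<-\lambda'\le2\lambda/\delta$. Implicit differentiation therefore gives
\[
0<-j_\theta'=\frac{s_{\theta+j_\theta}-s_\theta-2\mu\lambda_\theta'}{s_{\theta+j_\theta}}\le\frac{2j_\theta}\delta+\frac{4\mu\lambda_\theta}{\eta\delta^2}\le\frac{8\mu\lambda_\theta}{\eta\delta^2}.
\]
Set $\tau_\theta=\phi^{-1}(j_\theta)/\mu$. From $\phi'\ge N/4$ and $N\delta^2\ge\eta^{-2}$ we obtain
\begin{equation}\label{eq:tau}
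0<\tau_\theta\le8\eta\delta\lambda_\theta,\qquad0<-\tau_\theta'\le32\eta\lambda_\theta .
\end{equation}
This is where depth is used: a very small tangential gradient suffices to drive the rotation. On $[0,3\epsilon]$ we prescribe the points, gradients and values
\[
M_\theta=[\rho_\theta q_\theta,\ q_\theta],\qquad
H_\theta=[\lambda_\theta q_\theta,\ -\tau_\theta p_\theta],\qquad
F_\theta=\frac{\epsilon^2}8-\int_0^\theta(\lambda_xs_x+\tau_x)\,dx .
\]
By \eqref{eq:reduced}, if $\nabla f(M_\theta)=H_\theta$, then RGD maps the state with angle $\theta$ and $w=(\rho_\theta,1)^\top$ to the state of the same form with angle $\theta+j_\theta$.

To realize these data we use the interpolation theorem of Taylor, Hendrickx and Glineur \cite[Corollary 1]{taylor}. Finitely many triples $(x_k,g_k,h_k)$ are the points, gradients and values of a convex $\Lambda$-smooth function if and only if
\[
h_k-h_l-\ip{g_l}{x_k-x_l}\ge\|g_k-g_l\|_F^2/(2\Lambda)\quad\text{for all }k,l.
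\]

\begin{lemma}[Interpolation]\label{lem:interp}
For every finite $\Theta\subset[0,3\epsilon]$ there is an $m$-strongly convex, $2^{12}\epsilon^{-4}$-smooth function $h$ with minimum $h(M^\star)=0$, such that $h(M_\theta)=F_\theta$ and $\nabla h(M_\theta)=H_\theta$ for all $\theta\in\Theta$.
\end{lemma}

\begin{proof}
Add an index $\star$ with $(M_\star,H_\star,F_\star)=(M^\star,0,0)$, and put $D_{xy}=F_x-F_y-\ip{H_y}{M_x-M_y}$. We claim that for all indices $x,y$,
\begin{equation}\label{eq:pairs}
\|M_x-M_y\|_F^2\le1568D_{xy},\qquad\|H_x-H_y\|_F^2\le64\epsilon^{-4}D_{xy}.
\end{equation}

First let $x,y\in[0,3\epsilon]$ and $z=x-y$. Direct substitution gives
\[
D_{xy}=\lambda_y\rho_x(1-\cos z)+\int_y^x\big[(\lambda_y-\lambda_\theta)s_\theta+\tau_y-\tau_\theta\big]d\theta+\tau_y(\sin z-z).
\]
The integral is nonnegative for both signs of $z$, since $\lambda$ and $\tau$ decrease. As $\rho_x\ge0.9$, $|z|\le3\epsilon$ and $\tau_y\le\lambda_y$, we get $D_{xy}\ge\lambda_yz^2/4$. The first bound in \eqref{eq:pairs} follows from $\|M_\theta'\|_F\le2$ and $\lambda_y\ge1/16$. By \eqref{eq:tau}, each of $\lambda$, $\tau$ and $|\tau'|$ is at most $|\lambda'|$, so $\|H_\theta'\|_F\le2|\lambda_\theta'|$. Hence
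\[
\|H_x-H_y\|_F\le2|\lambda_x-\lambda_y|
=2\sqrt{\lambda_y}\,\epsilon|z|\,\frac{x+y+2\delta}{(x+\delta)^2(y+\delta)}
\le\frac{4\sqrt{\lambda_y}\,\epsilon|z|}{\delta^2}\le\frac{4\sqrt{\lambda_y}\,|z|}{\epsilon^2},
\]
which gives the second bound.

Now consider the pairs that involve $\star$. We have $\int_0^{3\epsilon}\lambda s\le10\eta\epsilon^2$ and $\int_0^{3\epsilon}\tau\le8\eta\epsilon^2$. Thus $D_{y\star}=F_y\in[\epsilon^2/32,\epsilon^2/8]$. Moreover,
\begin{align*}
D_{\star y}+F_y&=\lambda_y(\rho_y-\cos y)-\tau_y\sin y\\
&\ge\lambda_y\big[\delta^2+0.4y^2-\eta(9\delta y+3y^2)\big]\ge\lambda_y(y+\delta)^2\big(\tfrac27-5\eta\big)\ge\epsilon^2/4 .
\end{align*}
So both $D_{y\star}$ and $D_{\star y}$ are at least $\epsilon^2/32$. Since $\|M_y-M^\star\|_F\le\delta^2+6\epsilon\le7\epsilon$ and $\|H_y\|_F^2\le2\lambda_0^2\le2\epsilon^{-2}$, the claim \eqref{eq:pairs} follows.

By \eqref{eq:pairs}, $D_{xy}\ge m\|M_x-M_y\|_F^2+m\epsilon^4\|H_x-H_y\|_F^2$. Consequently,
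\[
D_{xy}-\frac m2\|M_x-M_y\|_F^2\ge\frac{m\epsilon^4}2\|H_x-H_y-m(M_x-M_y)\|_F^2 .
\]
This is the interpolation condition, with $\Lambda=1/(m\epsilon^4)$, for the data from which $\frac m2\|M-M^\star\|_F^2$ has been subtracted. Adding this quadratic to the interpolant gives $h$.
\end{proof}

\paragraph*{The barrier}
We next add a convex term that leaves the trajectory unchanged and blocks every way back. For a matrix $M=[c_1,c_2]$ with columns $c_1,c_2$, define
\begin{equation}\label{eq:loss}
\ell(M)=\rho_\epsilon-q_\epsilon^\top c_1-\frac5{\eta^2\epsilon}\,p_\epsilon^\top(\rho_\epsilon c_2-c_1)-\eta\epsilon^2,\qquad
f(M)=h(M)+\frac{\ell(M)_+^2}{2\eta\epsilon^2}.
\end{equation}

\begin{lemma}[Barrier]\label{lem:barrier}
Suppose that $\epsilon\in\Theta$. Then $f$ satisfies $\mathrm{RCG}(\alpha,\beta)$, and it has the same values and gradients as $h$ at $M^\star$ and at every $M_\theta$ with $\theta\in[0,3\epsilon]$. Moreover, for all $w\in\R^2$,
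\[
f(q_\epsilon w^\top)\ge\bar F:=F_\epsilon-\tfrac32\eta\epsilon^2>F_{2\epsilon}.
\]
\end{lemma}

\begin{proof}
Let $z=\theta-\epsilon$. Then $\rho_\epsilon-\rho_\theta$ has the sign of $z$, and its magnitude lies in $[\eta\epsilon|z|,14\eta\epsilon|z|]$. Using $|z|\le2\epsilon$,
\[
\ell(M_\theta)=\rho_\epsilon-\rho_\theta\cos z-\frac{5(\rho_\epsilon-\rho_\theta)\sin z}{\eta^2\epsilon}-\eta\epsilon^2\le3\epsilon|z|-\frac{5z^2}{2\eta}-\eta\epsilon^2<0 .
\]
Since $1-\rho_\epsilon\ge\eta\epsilon^2$, we also have $\ell(M^\star)\le\epsilon^2/2-5\epsilon^2/(2\eta)<0$. So the added term vanishes near all these points.

The function $\ell$ is affine with $\|\nabla\ell\|_F\le11/(\eta^2\epsilon)$. Hence $f$ is $m$-strongly convex, and it is smooth with constant $(2^{12}+121\eta^{-5})\epsilon^{-4}\le\eta^{-6}\epsilon^{-4}$. This gives the RCG condition.

Finally, let $M=q_\epsilon w^\top$ and $x=\rho_\epsilon-w_1$. Convexity of $h$ at $M_\epsilon$ and $0<\lambda_\epsilon\le1$ give
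\[
f(M)\ge F_\epsilon-\lambda_\epsilon x+\frac{(x-\eta\epsilon^2)_+^2}{2\eta\epsilon^2}\ge\bar F .
\]
On the other hand, $F_\epsilon-F_{2\epsilon}\ge\int_\epsilon^{2\epsilon}3\eta\epsilon\,\theta^2(\theta+\delta)^{-2}d\theta\ge2\eta\epsilon^2$.
\end{proof}

\begin{theorem}\label{thm:lower}
There are universal constants $C$ and $K_0$ with the following property. Consider the teacher \eqref{eq:teacher} with any $N\ge2$, any $\alpha,\beta$ with $K\ge K_0$, and any admissible $\mu$. Then there exist an $\mathrm{RCG}(\alpha,\beta)$ loss and two initializations that satisfy, respectively,
\[
\dist^2({\rm W}^{(0)},{\rm W}^\star)\le\frac{C\|Y^\star\|^2}{K+\min\{N^2,\ NK^{3/4}\}},\qquad
\|Y^{(0)}-Y^\star\|_F^2\le\frac{C\|Y^\star\|^2}{K+\min\{N^2,\ K^{3/2}\}},
\]
such that $\liminf_t\|Y^{(t)}-Y^\star\|_F>0$ for RGD started anywhere in a neighborhood of either one. If $N\ge3\sqrt K$, this limit inferior is at least $K^{-1/4}$.
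\end{theorem}

\begin{proof}
Suppose that $\|M-M^\star\|_F\le\|Y^\star\|/10$. As the learning rate varies from $0$ to $\mu$, the update traces a continuous feasible path from ${\rm W}$ to ${\rm W}^+$. By Lemma~\ref{lem:descent}, the loss on this path never exceeds $f(M)$. So RGD cannot jump over a barrier.

\emph{The case $N\ge3\sqrt K$.} Since $\rho_0>1\ge\rho_{\delta/\eta}$, some $\vartheta\in(0,\delta/\eta]$ has $\rho_\vartheta=1$. Iterate $\theta\mapsto\theta+j_\theta$ from $0$ and from $\vartheta$ until the angle enters $[2\epsilon,3\epsilon]$. This takes finitely many steps, because $j$ is continuous and $0<j\le\epsilon$. Let $\Theta$ consist of $\epsilon$ and these two sequences, and use the loss \eqref{eq:loss}.

Consider the open set
\[
\mathcal T=\{{\rm W}:\ \epsilon<\theta<\pi/2,\ \ f(M)<\bar F\}.
\]
On $\mathcal T$ we have $\|M-M^\star\|_F^2\le2\bar F/m\le512\epsilon^2$, so the path argument applies. The loss is at least $\bar F$ when $\theta=\epsilon$, by Lemma~\ref{lem:barrier}. The same holds when $\theta=\pi/2$, since then $\|M-M^\star\|_F^2\ge2$ and $f\ge m$. Thus RGD never leaves $\mathcal T$. On this set,
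\[
\|M-M^\star\|_F\ge\|p_\theta^\top M^\star\|_F\ge\sqrt2\sin\epsilon\ge K^{-1/4}.
\]

For the first initialization take $w=(1,1)^\top$ and $\theta_i=\vartheta/(N-1)$ for all $i\ge2$. Then
\[
\dist^2({\rm W}^{(0)},{\rm W}^\star)\le\frac{4\vartheta^2}{N-1}\le\frac{8\delta^2}{\eta^2N}\asymp\frac1{\min\{N^2,\ NK^{3/4}\}}.
\]
For the second take $w=(1+\delta^2,1)^\top$ and all $\theta_i=0$. Then
\[
\|Y^{(0)}-Y^\star\|_F^2=\delta^4\asymp\frac1{\min\{N^2,\ K^{3/2}\}}.
\]
Both minima are at least $K$, so the stated bounds hold. From either point, RGD follows the prescribed curve until it reaches some $M_\theta$ with $\theta\in[2\epsilon,3\epsilon]$. There $f\le F_{2\epsilon}<\bar F$, so the iterate lies in $\mathcal T$. By continuity, nearby initializations enter $\mathcal T$ as well.

\emph{The case $N<3\sqrt K$.} Both denominators are now of order $K$, and a quadratic loss suffices. Rescale so that $\alpha=1$, and define $\zeta>0$ by $K=4(1+320\zeta^{-2})$. Start at any factorization of $M^{(0)}=(1,\zeta)^\top(1+\zeta,1)$, and put $E_0=M^{(0)}-M^\star$. For large $K$ we have $\|E_0\|_F\le2\zeta$, and the distance is at most $8\zeta$ by Lemma~\ref{lem:dist}. With $E=M-M^\star$, let
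\[
f(M)=\|E\|_F^2+320\zeta^{-2}\Big\|E-\frac{\ip E{E_0}}{\|E_0\|_F^2}E_0\Big\|_F^2 .
\]
This loss is $2$-strongly convex and $K/2$-smooth, so it satisfies $\mathrm{RCG}(1,1/K)$. Also $f(M^{(0)})\le4\zeta^2$.

The midpoint $M^\star+E_0/2$ has determinant $-\zeta^2/4$ and norm at most $2$. It is therefore at distance at least $\zeta^2/8$ from every matrix of rank at most one. So every network with $\ip E{E_0}=\|E_0\|_F^2/2$ has $f\ge5\zeta^2$. By the path argument, RGD never leaves the open set
\[
\{{\rm W}:\ f(M)<5\zeta^2,\ \ \ip E{E_0}>\|E_0\|_F^2/2\}.
\]
This set contains the initialization, and $\|E\|_F\ge\|E_0\|_F/2$ on it.
\end{proof}

For $N\ge K^{3/4}$ and large $K$, the second initialization has output error $O(K^{-3/4})$. It lies well inside the region $\mathcal R$, which contains no spurious stationary point by \eqref{eq:pl}. Nevertheless, RGD increases the output error to order $K^{-1/4}$ while it decreases the loss, and it never returns. By Theorem~\ref{thm:upper}, a two-layer network with the same loss, learning rate and initial output converges to the target.

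Apart from \cite{qtz}, the closest results concern two-factor low-rank optimization. In our notation, \cite{zsl,bl} exclude spurious local minima within a radius of order $K^{-1/2}$. Our quadratic example for small $N$ borrows from \cite{zsl} the idea of fitting the loss to a chosen bad point. Gradient descent with balanced factors converges from a radius of the same order \cite{park}. Bi, Zhang and Lavaei \cite{bzl} prove a local Polyak--\L{}ojasiewicz inequality, of which \eqref{eq:pl} is an analogue. They confine the iterates by a sublevel set, which requires an output error of order $K^{-1}$. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the correct exponent for deep ODLNNs lies strictly between the exponent $1/2$ given by the landscape and the exponent $1$ given by sublevel sets.

\section{Conclusion}

We have determined the worst-case initialization radius of RGD for ODLNNs as a function of the depth and the condition number of the loss. For a fixed loss condition number, the radius in weight space decays exactly like $N^{-1/2}$, in place of the $N^{-3/2}$ of \cite{qtz}. In output space, depth costs a factor of order $K^{1/4}$ and no more. A gap of at most $\sqrt{\log K}$ remains for $\sqrt{K/\log K}<N<K^{3/4}$, and we have not optimized the power of $\kappa$. The loss in the deep counterexample is not quadratic, depends on $N$ and $\mu$, and exploits the learning-rate ratio prescribed in \cite{qtz}. We do not know whether quadratic losses admit a larger radius.

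\end{document}
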